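# Minimax Rates for the Scale Parameter in Nonparametric Regression with Functional Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant robust regression on a functional covariate needs an estimate of the conditional median absolute deviation (MAD). We ask how well this scale can be estimated, uniformly over a set, when the regression function is unknown. The regression function is bounded and Hölder of order at most one. The error laws have bounded densities, positive around the median, and are constant or Hölder in the covariate; no moments are assumed. The data are absolutely regular at any polynomial rate.

For every known covariate law on a separable semi-metric space, we characterize the minimax risk up to constants, a polynomial change of the sample size and a polynomially small remainder. This gives its exact order when the rate is a power of $\log n$. For Gaussian curves with polynomially decaying eigenvalues, we compute the rate and attain it without knowing the covariance. In the homoscedastic case it is strictly faster than the rate suggested by small ball probabilities.

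**Keywords:** Scale parameter; Median absolute deviation; Functional dependent data; Minimax rate; Small ball probability

**MSC 2010 No.:** 62G35, 62G08, 62C20

## 1. Introduction

Nonparametric regression on a curve is usually analysed through two quantities, the probability of small balls and the Kolmogorov entropy (see Ferraty and Vieu (2006)). Azzedine et al. (2008) introduced kernel M-estimators in this framework. Boente and Vahnovan (2015) made them equivariant by plugging in a local MAD, and Mebsout et al. (2020) considered that construction for mixing observations. The last paper reports that estimating the scale improves prediction, but its rate theorem only needs the estimated scale to stay between two positive constants. It leaves open how accurately the scale can be recovered.

The obstacle is that unresolved variation of the regression function looks like noise. In finite dimension, this effect has been quantified for the variance by Wang et al. (2008), Shen et al. (2020), Aronow and Lopatto (2026) and Dobriban et al. (2026). Akritas and Van Keilegom (2001) and Neumeyer and Van Keilegom (2010) estimate the error distribution when the regression function is smooth. For functional covariates, Mas (2012) and Chagny and Roche (2014) proved minimax bounds for the regression function and the conditional distribution, with rates given by small ball probabilities. We know of no minimax result for the scale in infinite dimension that accounts for the unknown regression function.

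We give two such results. Both assume a bounded regression function of Hölder order $\beta\le1$, error distribution functions of smoothness $r\in[1,2]$ with density bounded below around the median, and polynomial absolute regularity.

The first holds for every known covariate law. It shows that mass and entropy remain the right quantities, but that balls must be replaced by arbitrary sets. It rests on a dichotomy. Either Hölder functions are nearly constant on some member of a moderately large family of sets, or a random Hölder function can imitate independent uniform noise on the whole sample. The bounds match up to constants, a polynomial change of $n$ and a polynomially small remainder.

The second concerns Gaussian curves in a Hilbert space with eigenvalues of order $i^{-\alpha}$, $\alpha>1$. For homoscedastic errors the minimax risk has exact order
$$(\log n)^{-\beta r(\alpha+1)/2}.$$
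If the error law is $\gamma$-Hölder in the covariate, the uniform risk over a natural compact set has the additional term $(\log n)^{-\gamma(\alpha-1)/2}$.

For example, take Brownian motion, $\beta=1$, $r=2$ and homoscedastic errors. The minimax rate is then $(\log n)^{-3}$, while the bound obtained from balls is $(\log n)^{-1}$. The local MAD at the origin, with a box-type kernel and any deterministic bandwidth, cannot beat $(\log n)^{-2}$.

Section 2 sets out the model and the quantity that governs the risk. Section 3 states and proves the two theorems. Section 4 applies them to the local MAD and to the role of small ball probabilities.

## 2. Basic definitions and notation

Let $(\mathcal F,d)$ be a separable semi-metric space, so that $d$ satisfies the triangle inequality but may vanish at distinct points. We observe $(X_i,Y_i)_{i\le n}$, each distributed as $(X,Y)\in\mathcal F\times\mathbb R$, where
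$$Y=\theta(X)+\varepsilon .$$
Write $\mu$ for the law of $X$, $B(x,h)$ for a closed ball, and $\phi_x(h)=\mu(B(x,h))$. Let $F_x$ be the distribution function of $\varepsilon$ given $X=x$.

If $Z$ has distribution function $H$, put $\mathrm{MAD}(H)=\mathrm{MED}(|Z-\mathrm{MED}(Z)|)$, using lower medians. The scale parameter is
$$s(x)=\mathrm{MAD}(F_x).$$
The *local MAD* used by Mebsout et al. (2020) is the MAD of
$$\widehat F(y\mid x)=\frac{\sum_iK(d(X_i,x)/h)\,\mathbb 1\{Y_i\le y\}}{\sum_iK(d(X_i,x)/h)}. \tag{1}$$

Fix $\beta,\gamma\in(0,1]$, $r\in[1,2]$, $\kappa\in\{0,1\}$ and a nonempty set $S_{\mathcal F}\subset\mathcal F$. The value $\kappa=0$ will describe homoscedastic errors. Define
$$\Theta=\{\theta:\mathcal F\to[-1,1]\ :\ |\theta(x)-\theta(z)|\le d(x,z)^\beta\ \text{ for all }x,z\}$$
and
$$\mathcal N_\delta(x)=\{z:\kappa\, d(x,z)^\gamma\le\delta\}.$$

For a Borel set $W$ of positive mass, let $\mu_W=\mu(\cdot\mid W)$. For a pair $\boldsymbol\theta=(\theta_1,\theta_2)\in\Theta^2$, let
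$$\mathrm{sd}_W(\boldsymbol\theta)=\big(\mathrm{Var}_{\mu_W}\theta_1+\mathrm{Var}_{\mu_W}\theta_2\big)^{1/2}.$$

**Definition 2.1.** Let $N\ge1$ and $a>0$. A *window* of a Borel set $B$ is a Borel set $W\subset B$ with $\mu(W)\ge1/N$. We call $B$ *$(N,a)$-flat* if some finitely supported probability $Q$ on its windows satisfies
$$Q\{W:\mathrm{sd}_W(\boldsymbol\theta)\le a\}\ge e^{-N}\qquad\text{for every }\boldsymbol\theta\in\Theta^2 .$$
With the convention $\inf\emptyset=1$, put
$$\delta(N)=\inf\{\delta\in(0,1]:\ \mathcal N_\delta(x)\text{ is }(N,\delta^{1/r})\text{-flat for every }x\in S_{\mathcal F}\}.$$

The bound $1/N$ plays the part of a small ball probability, and the exponent in $e^{-N}$ plays the part of an entropy. Pairs appear because an estimator must compare two explanations of the data.

The function $\delta(\cdot)$ is nonincreasing. Taking for $Q$ the point mass at a ball shows that
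$$\delta(N)\le\kappa h^\gamma+2h^{\beta r}\qquad\text{whenever }\inf_{x\in S_{\mathcal F}}\phi_x(h)\ge1/N. \tag{2}$$

## 3. Main results

Fix $L\ge100$ and $\tau>0$. The letters $c,C$ denote positive constants that depend only on $\beta,\gamma,r,L,\tau$, and on $\alpha$ when (H5) is assumed. Throughout, $n$ exceeds such a constant.

**(H1)** $\theta\in\Theta$.

**(H2)** Each $F=F_x$ satisfies $F(0)=1/2$ and $F(2)-F(-2)\ge3/4$. It has a density $f\le L$ with $f\ge1/L$ on $[-2,2]$ and $|f(y)-f(y')|\le L|y-y'|^{r-1}$. For $r=1$ the last condition is automatic.

**(H3)** $\|F_x-F_z\|_\infty\le\kappa\,d(x,z)^\gamma$ for all $x,z$.

**(H4)** The sequence $(X_i,Y_i)$ is stationary, and its absolute regularity coefficient at lag $k$ is at most $Lk^{-\tau}$.

The next assumption is not used in Theorem 3.1.

**(H5)** $\mathcal F$ is a Hilbert space and $\mu$ is centred Gaussian. Its covariance $\Sigma$ has an orthonormal eigenbasis $(e_i)$, with ordered eigenvalues satisfying $L^{-1}i^{-\alpha}\le\lambda_i\le Li^{-\alpha}$ for some $\alpha>1$. Moreover,
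$$S_{\mathcal F}\subset\Big\{x:\ \sum_{i\ge j}\langle x,e_i\rangle^2\le Lj^{1-\alpha}\ \text{ for all }j\ge1\Big\}.$$

The set on the right is compact. For fixed $\mu$, its probability tends to one as $L\to\infty$.

The minimax risk is
$$R_n=\inf_{\widehat s}\ \sup\ \mathbb E\sup_{x\in S_{\mathcal F}}|\widehat s(x)-s(x)|,$$
where the outer supremum runs over all processes with covariate law $\mu$ that satisfy (H1)–(H4).

We shall use four elementary facts.

**(F1) Thinning.** Let $\eta=\tau/(2+\tau)$ and keep $n'=\lfloor n^\eta\rfloor$ observations, spaced $\lfloor n/n'\rfloor$ apart. Their law is within $n'L\lfloor n/n'\rfloor^{-\tau}\le Cn^{-\eta}$ of the product law in total variation (see Yu (1994)). Since $0\le s\le2$, a risk bound for $n'$ independent observations therefore holds under (H4) with an extra term $Cn^{-\eta}$.

**(F2) Stability of the MAD.** If $F$ satisfies (H2), $H$ is a distribution function and $y_0\in\mathbb R$, then
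$$|\min(\mathrm{MAD}(H),2)-\mathrm{MAD}(F)|\le C\|H-F(\cdot-y_0)\|_\infty .$$
Indeed, we may assume that $y_0=0$ and that the distance $\eta$ on the right is small. The median of $H$ then has modulus at most $L\eta$. So the distribution function of the absolute deviation is within $C\eta$ of $F(y)-F(-y)$. On $[0,2]$, this last function rises from $0$ to at least $3/4$ with slope at least $2/L$.

**(F3) Random shifts.** If $F$ satisfies (H2) and $\xi$ has finite variance, Taylor's formula and Jensen's inequality give
$$\|\mathbb EF(\cdot+\xi)-F(\cdot+\mathbb E\xi)\|_\infty\le L(\mathrm{Var}\,\xi)^{r/2}.$$

**(F4) Weighted samples.** Let $(w_i,Z_i)_{i\le n}$ be i.i.d., with $0\le w_i\le1$ and $\bar w=\mathbb Ew_1>0$. Put $H(y)=\mathbb E[w_1\mathbb 1\{Z_1\le y\}]/\bar w$. The normalized weighted empirical distribution function $\widehat H$ satisfies
$$\mathbb E\|\widehat H-H\|_\infty\le C(n\bar w)^{-1/2}.$$
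Indeed, $\|\widehat H-H\|_\infty$ is at most $2/\bar w$ times $\sup_y|n^{-1}\sum_iw_i\mathbb 1\{Z_i\le y\}-\bar wH(y)|$. By symmetrization and Doob's inequality, this supremum has mean at most $C(\bar w/n)^{1/2}$.

### 3.1. The uniform rate for an arbitrary covariate

**Theorem 3.1.** *For every separable semi-metric space, every known covariate law $\mu$ and every nonempty $S_{\mathcal F}$, the minimax risk under (H1)–(H4) satisfies*
$$c\,\delta(n^{34})-n^{-1}\ \le\ R_n\ \le\ C\,\delta(n^{c})+Cn^{-c}.$$
*The lower bound already holds for independent observations. In particular, if there is $c_*>0$ such that $\delta(N^2)\ge c_*\delta(N)>0$ for all large $N$, then $R_n\asymp\delta(n)$.*

**Proof:**

The condition in the last sentence gives $\delta(n^p)\asymp\delta(n)$ for each fixed $p>0$, and it bounds $\delta(n)$ below by a power of $\log n$. So it suffices to prove the two inequalities.

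*Upper bound.* By (F1), we may assume independence. Put $N=n^{1/8}$. We may suppose that $\delta(N)<1$. Choose $\delta\le\delta(N)+1/N$ for which the flatness condition holds.

Take a maximal family $x_1,\dots,x_J\in S_{\mathcal F}$ whose sets $\mathcal N_\delta(x_j)$ are disjoint. Each of these sets contains a window, so $J\le N$. By maximality, every $x\in S_{\mathcal F}$ has an index $j$ for which $\mathcal N_\delta(x)$ meets $\mathcal N_\delta(x_j)$. Then $\|F_x-F_{x_j}\|_\infty\le2\delta$. By (F2), it is enough to estimate each $s(x_j)$.

Let $Q_j$ witness the flatness of $\mathcal N_\delta(x_j)$. A *candidate* is a pair $(\vartheta,(G_z))$ satisfying (H1)–(H3). Its discrepancy on a window $W$ is
$$\sup_y\Big|\frac1n\sum_{i}\mathbb 1\{X_i\in W,\ Y_i\le y\}-\int_WG_z(y-\vartheta(z))\,d\mu(z)\Big| .$$
Call the candidate *acceptable* if the windows where its discrepancy exceeds $2N^{-2}$ have $Q_j$-measure less than $e^{-N}/2$.

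The discrepancies depend on the candidate through finitely many continuous functions with limits at $\pm\infty$. Fix a sequence of candidates that is dense for uniform convergence of these functions. Estimate $s(x_j)$ by $\mathrm{MAD}(G_{x_j})$ for the first acceptable candidate in the sequence, and by $0$ if there is none.

On a given window, the discrepancy of the true model exceeds $N^{-2}$ with probability at most $2e^{-2nN^{-4}}$, by the Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)). Markov's inequality then shows that, outside an event of probability $4Ne^{N-2N^4}$, the true model is acceptable for every $j$, even with tolerance $N^{-2}$. In that case some member of the sequence is acceptable too.

Let $(\vartheta,(G_z))$ be the selected candidate. The windows with $\mathrm{sd}_W(\theta,\vartheta)\le\delta^{1/r}$ have $Q_j$-measure at least $e^{-N}$. On one of them, therefore, both discrepancies are at most $2N^{-2}$. Dividing by $\mu(W)$ gives
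$$\Big\|\int F_z(\cdot-\theta(z))\,d\mu_W(z)-\int G_z(\cdot-\vartheta(z))\,d\mu_W(z)\Big\|_\infty\le\frac4N .$$
By (H3) and (F3), the two integrals are within $(L+1)\delta$ of translates of $F_{x_j}$ and $G_{x_j}$ respectively. Fact (F2) bounds the estimation error by $C(\delta+1/N)$.

*Lower bound.* From now on the $X_i$ are i.i.d. Say that $\Theta$ *imitates noise of size $u$ on $B$* if one can construct, jointly with $X_1,\dots,X_n$:

- a random function $U:\mathcal F\to[-1,1]$, independent of $(X_i)$, with $uU\in\Theta$;
- i.i.d. variables $U_1,\dots,U_n$, uniform on $[-1,1]$ and independent of $(X_i)$;

in such a way that
$$\mathbb P\big(\exists i:\ X_i\in B,\ |U(X_i)-U_i|>n^{-2}\big)\le1/4. \tag{3}$$

We need two lemmas. The first hides a random regression function in the noise, as Wang et al. (2008) and Shen et al. (2020) do for the variance.

**Lemma 3.1.** *Let $x_0\in S_{\mathcal F}$ and $u,b\in(0,1]$. Then $R_n\ge cu^r$ in each of the following cases.*

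*a) $\Theta$ imitates noise of size $u$ on $\mathcal F$.*

*b) $\kappa=1$, $u^r\le b^\gamma$, $u\le b^\beta$, and $\Theta$ imitates noise of size $u$ on $B(x_0,b)$.*

*c) $\kappa=1$, $u^r\le b^\gamma$, and $\phi_{x_0}(b)\le1/(4n)$.*

**Proof:**

Let $v=c_1u$, with $c_1$ small. Write $F^{(z)}$ for the convolution of $F$ with the uniform law on $[-z,z]$, and $\Phi$ for the standard normal distribution function. We first find a symmetric $F$ such that
$$\mathrm{MAD}(F^{(v)})-\mathrm{MAD}(F)\ge cv^r. \tag{4}$$
The MAD of a symmetric law is its upper quartile.

For $r=2$, take $F=\Phi$. Then (4) holds because $\Phi''$ is negative near the upper quartile.

For $r<2$, fix a smooth $g:\mathbb R\to[0,1]$ supported in $[-1/2,1/2]$, with $g(0)=1$. For a small $c_2$, define $q$ by $\Phi(q)=3/4-c_2v^r$, and set
$$F(y)=\Phi(y)+c_2v^r\Big[g\Big(\frac{y-q}v\Big)-g\Big(\frac{-y-q}v\Big)\Big].$$
Then $F(q)=3/4$. Since $\Phi$ is concave near $q$, we have $F^{(v)}(q)\le3/4-c_2v^r/2$, and (4) follows.

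In both cases, all $F^{(z)}$ with $0\le z\le v$ satisfy (H2), and the density of $F$ satisfies $\int|f'|\le C$. Moreover,
$$|\partial_zF^{(z)}(y)|=\big|\mathbb E[U_1(f(y+zU_1)-f(y))]\big|\le Lv^{r-1}. \tag{5}$$

Put $\chi\equiv1$ in case a), and $\chi(x)=(1-d(x,x_0)/b)_+$ otherwise. In case c), take $U\equiv0$, so that (3) holds on $B(x_0,b)$. Compare the following two hypotheses, with independent sampling given the parameters:
$$\text{(I)}\quad\theta=0,\ \ F_x=F^{(v\chi(x))};\qquad\qquad\text{(II)}\quad\theta=v\chi U,\ \ F_x=F.$$

In cases b) and c), $|\chi(x)-\chi(z)|\le(d(x,z)/b)^p$ for every $p\in(0,1]$. With $p=\gamma$ and (5), this gives (H3) under (I). With $p=\beta$, it gives (H1) under (II) in case b). The remaining requirements are immediate.

Let $\varepsilon_i$ be i.i.d. with law $F$, independent of everything else. The responses can be generated as $v\chi(X_i)U_i+\varepsilon_i$ under (I), and as $v\chi(X_i)U(X_i)+\varepsilon_i$ under (II). By (3), the two laws of the sample differ in total variation by at most $1/4+Cn\cdot n^{-2}\le1/2$. By (4), the two values of $s(x_0)$ differ by at least $cv^r$. Le Cam's two-hypothesis bound finishes the proof. ∎

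The second lemma is the dichotomy announced in the introduction.

**Lemma 3.2.** *Let $N=n^{34}$ and $1/n\le a\le1$. If $\mu(B)\ge1/N$ and $B$ is not $(N,a)$-flat, then $\Theta$ imitates noise of size $ca$ on $B$.*

**Proof:**

*Step 1: a prior that defeats every window.* The class $\Theta$ is bounded and equicontinuous on a separable space. Every sequence in it therefore has a pointwise convergent subsequence, and $\Theta^2$ is totally bounded in $L^2(\mu;\mathbb R^2)$.

Let $T\subset\Theta^2$ be a finite $a/(2\sqrt N)$-net. On any window, replacing a pair by its nearest point in $T$ changes $\mathrm{sd}_W$ by at most $a/2$.

Consider the game with payoff $\mathbb 1\{\mathrm{sd}_W(\boldsymbol\theta)\le a/2\}$, in which one player chooses $\boldsymbol\theta\in T$ and the other a window $W$. There are finitely many distinct payoff vectors. The value of the game is less than $e^{-N}$, since otherwise $B$ would be $(N,a)$-flat. By von Neumann's minimax theorem, there is a probability $\pi$ on $T$ with
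$$\pi\{\mathrm{sd}_W(\boldsymbol\theta)\le a/2\}<e^{-N}\qquad\text{for every window }W. \tag{6}$$

*Step 2: removing the dependence between sites.* We use the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012).

Draw $\boldsymbol\theta\sim\pi$ and, independently, an i.i.d. sequence $Z=(Z_i)$ with law $\mu$. Let $\xi_i$ be $\boldsymbol\theta(Z_i)$ rounded down to the grid $n^{-5}\mathbb Z^2$. It takes at most $n^{11}$ values.

Let $\mathcal E_l$ be the conditional Shannon entropy of $\xi_{l+1}$ given $\xi_1,\dots,\xi_l$ and $Z$. It lies in $[0,11\log n]$, and by exchangeability it is nonincreasing in $l$. Hence some multiple $l\le n^{33}$ of $n$ satisfies
$$\mathcal E_l-\mathcal E_{l+n}\le11n^{-32}\log n.$$

Given $(Z_i,\xi_i)_{i\le l}$, the law of $\boldsymbol\theta$ has the form $\pi'=\pi(\cdot\mid E)$. At $n$ fresh sites, consider the Kullback divergence of the joint law of the rounded values under $\pi'$ from the product of its marginals. Let $I(\pi')$ be the average of this divergence over i.i.d. sites of law $\mu$. The chain rule gives
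$$\mathbb EI(\pi')=\sum_{i=0}^{n-1}(\mathcal E_l-\mathcal E_{l+i})\le11n^{-31}\log n .$$

Given $Z$, there are at most $n^{11l}$ possible events $E$. So $\pi(E)\ge n^{-11l}/4\ge2e^{-N}$ with probability at least $3/4$. We may therefore fix a realization of $\pi'$ for which $\pi(E)\ge2e^{-N}$ and
$$I(\pi')\le n^{-30}. \tag{7}$$
By (6), $\pi'\{\mathrm{sd}_W\le a/2\}<1/2$. Consequently,
$$\mathbb E_{\pi'}\,\mathrm{sd}_W^2(\boldsymbol\theta)>a^2/8\qquad\text{for every window }W. \tag{8}$$

*Step 3: variance at nearly every site.* Put
$$\bar{\boldsymbol\theta}(x)=\mathbb E_{\pi'}\boldsymbol\theta(x),\qquad\sigma^2(x)=\mathbb E_{\pi'}|\boldsymbol\theta(x)-\bar{\boldsymbol\theta}(x)|^2,\qquad A=\{x:\sigma(x)\ge a/4\}.$$
We claim that
$$\mu(B\setminus A)\le n^{-2}. \tag{9}$$

Suppose not. Cut $[-1,1]^2$ into at most $Cn^2$ cells of diameter at most $a/4$. For one of the cells, the set $W$ of points $x\in B\setminus A$ with $\bar{\boldsymbol\theta}(x)$ in that cell is a window. If $y$ is a point of the cell, then
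$$\mathbb E_{\pi'}\,\mathrm{sd}_W^2(\boldsymbol\theta)\le\int\big(\sigma^2+|\bar{\boldsymbol\theta}-y|^2\big)\,d\mu_W\le a^2/8 .$$
This contradicts (8).

If $A$ is empty, (9) shows that $U\equiv0$ satisfies (3). Assume from now on that $A$ is nonempty.

*Step 4: from variance to a bounded density.* The variance at a site might come from rare values, and the marginal law might be discrete. We remove both defects by operations that preserve Hölder continuity.

Let $\boldsymbol\theta^1,\dots,\boldsymbol\theta^4$ be independent with law $\pi'$, and put
$$D=(\theta^1_1-\theta^2_1+\theta^3_2-\theta^4_2)_+ .$$
Then $0\le D\le4$. By symmetry, $\mathbb ED(x)^2=\sigma^2(x)$ and $\mathbb P(D(x)>0)\le1/2$.

With independent copies $D_{jk}$ of $D$, define
$$M_j=\sup_{k\ge1}k^{-1/2}D_{jk},\qquad V=\sum_{j\ge1}j^{-2}M_j .$$
The first formula is modelled on the representation of max-stable processes in de Haan (1984). Every realization satisfies
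$$|V(x)-V(z)|\le7d(x,z)^\beta. \tag{10}$$

Fix $x\in A$ and omit it from the notation. For $y>0$, the numbers $p_k=\mathbb P(D^2>ky^2)$ are at most $1/2$ and satisfy
$$\frac{\sigma^2}{y^2}-1\le\sum_{k\ge1}p_k\le\frac{\sigma^2}{y^2},\qquad\mathbb P(M_1\le y)=\prod_k(1-p_k).$$
It follows that $\mathbb P(M_1>\sigma/2)\ge1-e^{-3}$ and $\mathbb P(M_1\le\sigma/4)\ge e^{-32}$. Hence
$$\mathbb P(|M_1-M_2|\ge a/16)\ge c.$$

For $|y|\ge1$, the indices $j\in[\sqrt{|y|},2\sqrt{|y|}]$ show that $\sum_j(1-\cos(y/j^2))\ge c\sqrt{|y|}$. Therefore, for $|t|\ge16/a$,
$$|\mathbb Ee^{itV}|^2=\prod_j\mathbb E\cos\frac{t(M_1-M_2)}{j^2}\le\exp\Big(-\mathbb E\sum_j\Big[1-\cos\frac{t(M_1-M_2)}{j^2}\Big]\Big)\le e^{-c\sqrt{a|t|}} .$$
Here each factor of the product is a squared modulus, hence nonnegative. By Fourier inversion, $V(x)$ has a density bounded by $C/a$ for every $x\in A$.

*Step 5: exactly uniform marginals.* For $x\in A$, let $J_x$ be the distribution function of $V(x)$, and set
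$$U(x)=2J_x(V(x))-1.$$
This variable is uniform on $[-1,1]$. Each $J_x$ is $(C/a)$-Lipschitz, so (10) gives $\|J_x-J_z\|_\infty\le Cd(x,z)^\beta/a$. Hence
$$|U(x)-U(z)|\le Cd(x,z)^\beta/a\qquad(x,z\in A).$$

Extend $U$ to $\mathcal F$ by the infimum formula of McShane (1934), taken over a countable dense subset of $A$, and truncate it to $[-1,1]$. The result is jointly measurable, and $caU\in\Theta$.

*Step 6: the coupling.* Condition on $X_1,\dots,X_n$. Couple $\boldsymbol\theta\sim\pi'$ with mutually independent $\boldsymbol\theta^{(1)},\dots,\boldsymbol\theta^{(n)}\sim\pi'$, so that the rounded vectors $(\boldsymbol\theta(X_i))_i$ and $(\boldsymbol\theta^{(i)}(X_i))_i$ agree with maximal probability. By (7) and the inequalities of Pinsker and Jensen, they differ with unconditional probability at most $n^{-15}$.

Use conditionally independent copies of this coupling for all the functions that enter $V$. We obtain $V$ and a family of i.i.d. copies $V^{(1)},\dots,V^{(n)}$. The conditional law of $V$ does not depend on the sites, and neither does that of the family.

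The error $\Delta_{jk}=\max_i|D_{jk}(X_i)-D^{(i)}_{jk}(X_i)|$ satisfies $\mathbb E\Delta_{jk}^3\le Cn^{-15}$. Thus
$$\mathbb E\max_i|V(X_i)-V^{(i)}(X_i)|\le\sum_jj^{-2}\Big(\sum_kk^{-3/2}\,\mathbb E\Delta_{jk}^3\Big)^{1/3}\le Cn^{-5}.$$

Put $U_i=2J_{X_i}(V^{(i)}(X_i))-1$ if $X_i\in A$, and let $U_i$ be a fresh uniform variable otherwise. Given the sites, the $U_i$ are i.i.d. uniform. By (9), Markov's inequality and $a\ge1/n$, the probability in (3) is at most $n^{-1}+Cn^{-2}$. ∎

We can now finish the proof of the theorem. Let $N=n^{34}$. We may assume that $\delta(N)>2/n$. Put $\delta=\delta(N)/2$, $a=\delta^{1/r}$ and $b=\delta^{1/\gamma}$. For some $x_0\in S_{\mathcal F}$, the set $B=\mathcal N_\delta(x_0)$ is not $(N,a)$-flat. There are three cases.

- If $\kappa=0$, then $B=\mathcal F$. Apply Lemma 3.2 and Lemma 3.1 a).
- If $\kappa=1$ and $\mu(B)<1/N$, apply Lemma 3.1 c) with $u=a$.
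- If $\kappa=1$ and $\mu(B)\ge1/N$, the point mass at $B=B(x_0,b)$ does not witness flatness, so $a^2<2b^{2\beta}$. Apply Lemma 3.2 and Lemma 3.1 b) with $u=ca$ and $c\le1/2$.

In each case $R_n\ge c\delta$. ∎

For $r=2$, the lower bound uses only the normal law and its convolutions with short uniform laws. It therefore survives any further smoothness or moment condition that these laws satisfy.

### 3.2. The exact rate for Gaussian curves

For an integer $m\ge1$, put
$$h_m=m^{-(\alpha-1)/2},\qquad\rho_m=m^{-(\alpha+1)/2},\qquad w_x(z)=\exp\big(-m^\alpha\|z-x\|^2/2\big),$$
and
$$\omega_i=\min\{\max(i,m)^\alpha,\ m^{\alpha+1}\}.$$

The estimator replaces the local constant behind (1) by a local polynomial whose degree grows like $\log n$. Thin the data as in (F1), and write $n$ again for the number of observations kept. Split them into three parts of size $\lfloor n/3\rfloor$. Let $m=\lfloor c_0\log n\rfloor$. The constants $c_0$ and $C_0$ used here depend only on $\alpha$ and $L$.

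1. From the first part, compute the empirical second moment operator $\widehat\Sigma$ and an ordered orthonormal eigenbasis $(\widehat e_i)$. Let $\mathcal P$ be the span of the monomials $\prod_i\langle z,\widehat e_i\rangle^{k_i}$ with $\sum_ik_i\omega_i<m^{\alpha+1}$.
2. Take a maximal $C_0h_m$-separated subset of $S_{\mathcal F}$. For each of its points $x$, let $\widehat P_x\in\mathcal P$ minimize $\sum_i w_x(X_i)|Y_i-P(X_i)|$, the sum running over the second part.
3. Let $\widehat s(x)$ be the MAD of the residuals $Y_i-\widehat P_x(X_i)$ in the third part, with weights $w_x(X_i)$, truncated at $2$. At other points of $S_{\mathcal F}$, use the value at a nearest point of the subset.

**Theorem 3.2.** *Under (H1)–(H5),*
$$R_n\asymp\kappa\,(\log n)^{-\gamma(\alpha-1)/2}+(\log n)^{-\beta r(\alpha+1)/2}.$$
*The estimator above attains this rate. It uses $\alpha$, $L$, $\tau$ and $S_{\mathcal F}$, but not $\Sigma$, $\beta$, $\gamma$, $r$ or $\kappa$.*

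**Proof:**

Write $\bar w_x=\int w_x\,d\mu$ and $\nu_x=w_x\mu/\bar w_x$. The measure $\nu_x$ is Gaussian, with covariance $\Sigma(I+m^\alpha\Sigma)^{-1}$. We use three lemmas.

**Lemma 3.3.** *Under (H5), the following hold for every $m\ge1$, with constants depending only on $\alpha$ and $L$.*

*a) $\sup_{x\in\mathcal F}\phi_x(ch_m)\le e^{-cm}$.*

*b) There is a closed set $A_m\supset S_{\mathcal F}\cup\{0\}$, with $\mu(A_m)\ge1-e^{-m}$, such that every $x\in A_m$ satisfies*
$$\bar w_x\ge e^{-Cm},\qquad\int\|z-x\|^2d\nu_x(z)\le Ch_m^2,\qquad\phi_x(C_0h_m/3)\ge e^{-Cm}.$$
*In particular, a $C_0h_m$-separated subset of $A_m$ has at most $e^{Cm}$ points.*

**Proof:**

Let $t=m^{-\alpha}$, $x_i=\langle x,e_i\rangle$ and $q(x)=\sum_ix_i^2/(\lambda_i+t)$. Gaussian integration gives
$$\bar w_x=e^{-q(x)/2}\prod_i(1+\lambda_i/t)^{-1/2}.$$
By (H5), $cm\le\sum_i\log(1+\lambda_i/t)\le Cm$. Since $\phi_x(h)\le e^{h^2/(2t)}\bar w_x$ and $h_m^2/t=m$, part a) follows.

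Take $A_m=\{q\le Cm\}$, with $C$ large. We have
$$\mathbb Ee^{q(X)/4}\le\exp\Big(\frac12\sum_i\frac{\lambda_i}{\lambda_i+t}\Big),$$
and the sum is $O(m)$. Hence $\mu(A_m)\ge1-e^{-m}$. For $x\in S_{\mathcal F}$, summation by parts gives
$$q(x)\le L\sum_{j=1}^m\big(j^\alpha-(j-1)^\alpha\big)\sum_{i\ge j}x_i^2\le\alpha L^2m,$$
so $S_{\mathcal F}\subset A_m$.

The lower bound on $\bar w_x$ is now immediate. Jensen's inequality gives
$$\exp\Big(\int\frac{\|z-x\|^2}{2t}\,d\nu_x(z)\Big)\le\int w_x^{-1}d\nu_x=\frac1{\bar w_x},$$
which yields the second bound. The third follows from Markov's inequality and $\mu\ge\bar w_x\nu_x$, once $C_0$ is large enough. ∎

Hermite approximation of Lipschitz maps under a Gaussian measure is developed in Adcock et al. (2024). We need a local version in an estimated basis.

**Lemma 3.4.** *The space $\mathcal P$ has dimension at most $e^{Cm}$, and its elements have degree at most $m$. If (H5) holds and $\|\widehat\Sigma-\Sigma\|_{\mathrm{op}}\le\rho_m^2$, then for every $\theta\in\Theta$ and $x\in\mathcal F$ there is $P^*\in\mathcal P$ with*
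$$\|\theta-P^*\|_{L^2(\nu_x)}\le C\rho_m^\beta .$$

**Proof:**

The degree bound follows from $\omega_i\ge m^\alpha$. Only indices with $\omega_i=\max(i,m)^\alpha$ occur in the monomials. Bounding the indicator of $\sum_i k_i\omega_i<m^{\alpha+1}$ by $\exp(m-m^{-\alpha}\sum_i k_i\omega_i)$ gives
$$\dim\mathcal P\le e^m\prod_i\big(1-e^{-\max(i/m,1)^\alpha}\big)^{-1}\le e^{Cm}.$$

By Weyl's inequality, $\Sigma\preceq\mathrm{diag}(\lambda_i+2\rho_m^2)$ in the basis $(\widehat e_i)$. The map $\Sigma\mapsto\Sigma(I+m^\alpha\Sigma)^{-1}$ is operator monotone. So the covariance of $\nu_x$ is at most $C\,\mathrm{diag}(1/\omega_i)$ in that basis.

Let $Z\sim\nu_x$ and $\zeta_i=\langle Z,\widehat e_i\rangle$. Applying the Gram–Schmidt procedure to the centred $\zeta_i$ gives independent standard normal variables $\xi_i$, with $\xi_i$ affine in $\zeta_1,\dots,\zeta_i$. We have $Z=\mathbb EZ+\sum_i\xi_iv_i$ in mean square, where $v_i=\mathbb E[\xi_iZ]$.

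For $y=\sum_iy_i\widehat e_i$,
$$\sum_{i\ge j}\langle v_i,y\rangle^2=\mathrm{Var}\big(\langle Z,y\rangle\mid\zeta_1,\dots,\zeta_{j-1}\big)\le\mathrm{Var}\sum_{i\ge j}y_i\zeta_i\le C\sum_{i\ge j}\frac{y_i^2}{\omega_i}.$$
Multiply by $\omega_j-\omega_{j-1}\ge0$, with $\omega_0=0$, and sum over $j$. This yields
$$\sum_i\omega_i\langle v_i,y\rangle^2\le C\|y\|^2. \tag{11}$$

Let $g$ be $\ell$-Lipschitz on $\mathcal F$. By (11), the function $g_p=g(\mathbb EZ+\sum_{i\le p}\xi_iv_i)$ of $\xi_1,\dots,\xi_p$ satisfies $\sum_i\omega_i(\partial_ig_p)^2\le C\ell^2$ almost everywhere. Expand it in normalized Hermite polynomials and let $p\to\infty$. By Fatou's lemma, the Hermite coefficients $g_{\mathbf k}$ of $g(Z)$ satisfy
$$\sum_{\mathbf k}\Big(\sum_ik_i\omega_i\Big)g_{\mathbf k}^2\le C\ell^2 .$$
Keeping the terms with $\sum_ik_i\omega_i<m^{\alpha+1}$ leaves an $L^2$ error of at most $C\ell\rho_m$. These terms belong to $\mathcal P$, because $\xi_i$ is affine in $\zeta_1,\dots,\zeta_i$ and $(\omega_i)$ is nondecreasing.

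Finally, apply this to $g(z)=\inf_y\{\theta(y)+\rho_m^{\beta-1}\|z-y\|\}$. This function is $\rho_m^{\beta-1}$-Lipschitz and satisfies $0\le\theta-g\le\rho_m^\beta$. ∎

The last lemma holds in any separable semi-metric space. Its construction is related to max-stable processes and to the exponential shifts of Miller et al. (2013).

**Lemma 3.5.** *Let $0<h\le1$ and $\Gamma\ge\log n$. Suppose that $\sup_x\phi_x(4h)\le n^{-3}$, and that a set of probability at least $1-n^{-2}$ is covered by at most $e^\Gamma$ balls of radius $h$. Then $\Theta$ imitates noise of size $c(h/\Gamma)^\beta$ on $\mathcal F$.*

**Proof:**

Let $z_j$ be the centres of the balls, and let $E_j$ be independent standard exponential variables. Put $\rho=h/(5\Gamma)$ and $p_j(x)=e^{-d(x,z_j)/\rho}$. Define
$$T(x)=\Big(\sum_jp_j(x)\Big)\min_j\frac{E_j}{p_j(x)},\qquad U(x)=2e^{-T(x)}-1 .$$
Each $T(x)$ is standard exponential, so $U(x)$ is uniform on $[-1,1]$. The function $\log T$ is $(2/\rho)$-Lipschitz, and $U$ is a bounded $1$-Lipschitz function of $\log T$. Hence $c\rho^\beta U\in\Theta$.

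At a covered point $x$, define $T'(x)$ and $U'(x)$ in the same way, using only the centres within distance $2h$ of $x$. The ratio of the omitted weight to the retained weight is at most $e^{\Gamma-h/\rho}\le n^{-4}$. So the minimum defining $T(x)$ is attained at a retained centre with probability at least $1-n^{-4}$. In that case $|U(x)-U'(x)|\le n^{-4}$.

With probability at least $1-2/n$, all the $X_i$ are covered and lie more than $4h$ apart. On this event the variables $U_i=U'(X_i)$ use disjoint sets of centres, so they are conditionally i.i.d. uniform. Off this event, take fresh uniform variables. This proves (3). ∎

*Lower bound.* By Lemma 3.3 a), there is $h\asymp(\log n)^{-(\alpha-1)/2}$ with $\sup_x\phi_x(4h)\le n^{-3}$. Lemma 3.3 b), with $m$ a sufficiently large multiple of $\log n$, supplies the covering required in Lemma 3.5, with $\Gamma\asymp\log n$. Lemma 3.1 a) then gives
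$$R_n\ge c(h/\log n)^{\beta r}.$$
If $\kappa=1$, Lemma 3.1 c) with $b=h$ also gives $R_n\ge ch^\gamma$.

*Upper bound.* Thinning changes $\log n$ by a constant factor, so we may assume independence. Since $\mathbb E\|\widehat\Sigma-\Sigma\|^2_{\mathrm{HS}}\le C/n$, the condition of Lemma 3.4 fails with probability at most $C/(n\rho_m^4)$. Condition on a first part for which it holds.

Fix a point $x$ of the separated set. Put $a=\rho_m^\beta$ and take $P^*$ from Lemma 3.4. Define
$$\Lambda(P)=\bar w_x^{-1}\,\mathbb E\big[w_x(X)\big(|Y-P(X)|-|Y-\theta(X)|\big)\big],$$
and let $\widehat\Lambda$ be its empirical version on the second part. Then $\widehat P_x$ minimizes the convex function $\widehat\Lambda$.

We have $\mathbb E[|\varepsilon-u|-|\varepsilon|\mid X=z]=\int_0^u(2F_z(y)-1)\,dy$. With $u=P-\theta$, assumption (H2) therefore gives
$$c\int\min(u^2,|u|)\,d\nu_x\le\Lambda(P)\le L\int u^2\,d\nu_x. \tag{12}$$

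Let $\mathcal B=\{P\in\mathcal P:\|P-P^*\|_{L^2(\nu_x)}\le3^{m+1}\}$. Apply symmetrization, the contraction principle (Ledoux and Talagrand (1991), Theorem 4.12), and the Cauchy–Schwarz inequality in an orthonormal basis of $\mathcal P$. This gives
$$\mathbb E\sup_{P\in\mathcal B}\big|(\widehat\Lambda-\Lambda)(P)-(\widehat\Lambda-\Lambda)(P^*)\big|\le C3^m\Big(\frac{\dim\mathcal P}{n\bar w_x}\Big)^{1/2}\le e^{Cm}n^{-1/2}.$$
So the supremum is at most $\rho_m^2\le a^2$, outside an event of probability $e^{Cm}n^{-1/2}\rho_m^{-2}$.

A polynomial of degree at most $m$ in Gaussian variables satisfies $\|P\|_4\le3^{m/2}\|P\|_2$, by hypercontractivity (see Bogachev (1998)). By Hölder's inequality, $\|P\|_2\le3^m\|P\|_1$. On the boundary of $\mathcal B$ we thus have $\|P-\theta\|_{L^1(\nu_x)}\ge2$, and (12) gives $\Lambda(P)\ge c$.

On the other hand, $\Lambda(P^*)\le Ca^2\to0$. By convexity, $\widehat P_x\in\mathcal B$, and hence $\Lambda(\widehat P_x)\le Ca^2$.

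Put $u=\widehat P_x-\theta$ and $\tilde u=u\mathbb 1\{|u|\le1\}$. By (12),
$$\int\tilde u^2d\nu_x+\nu_x(u\ne\tilde u)\le Ca^2 .$$
The weighted distribution function of a new residual is $H(y)=\int F_z(y+u(z))\,d\nu_x(z)$. By (H3), Lemma 3.3 b) and (F3), it is within $C(\kappa h_m^\gamma+a^r)$ of a translate of $F_x$.

By (F4), the empirical version of $H$ on the third part is within $\rho_m^2$ of $H$, outside another event of probability $e^{Cm}n^{-1/2}\rho_m^{-2}$. Fact (F2) now gives
$$|\widehat s(x)-s(x)|\le C(\kappa h_m^\gamma+\rho_m^{\beta r}).$$

The separated set has at most $e^{Cm}$ points, and all the constants in these exponents depend only on $\alpha$ and $L$. For $c_0$ small, the exceptional events therefore have total probability at most $n^{-1/4}$. On those events the error is at most $2$. Finally, by (H3) and (F2), passing to a nearest point costs at most $C\kappa h_m^\gamma$. ∎

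## 4. Applications

We now compare the optimal rate with what the classical tools provide.

### 4.1. The local MAD and Brownian curves

Let $K$ satisfy $C_1\mathbb 1_{[0,1]}\le K\le C_2\mathbb 1_{[0,1]}$ with $C_1>0$, as in assumption (H4 ii) of Mebsout et al. (2020). Let $\widehat s_h(0)$ be the MAD of (1) at $x=0$, with any fixed value when the ball is empty. In this subsection, constants may also depend on $C_1$ and $C_2$.

**Proposition 4.1.** *Assume (H5). For every deterministic $h>0$, there is a model satisfying (H1)–(H4), with independent observations and homoscedastic normal errors, in which*
$$\mathbb E|\widehat s_h(0)-s(0)|\ge c(\log n)^{-\alpha\beta}.$$

**Proof:**

Put $\ell=(\log n)^{-\alpha/2}$, $\eta=\ell^{2\beta}$ and $k=n\phi_0(h)$. Let $M$ be a large constant.

Suppose first that $k\le M\eta^{-2}$. Take $\theta=0$ and normal errors with standard deviation $1$ or $1+c\eta/\sqrt M$. The Kullback divergence between the two laws of the observations in the ball is at most $1/8$. The two-hypothesis bound gives the claim.

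Suppose next that $k>M\eta^{-2}$. Lemma 3.3 a) gives $h\ge c(\log n)^{-(\alpha-1)/2}$. Let
$$\psi(z)=\mathbb P\Big(\sum_{i\ge2}\langle X,e_i\rangle^2\le z^2\Big),\qquad z>0.$$
This function is log-concave, because Gaussian measures are. By Lemma 3.3 b), $-\log\psi(h/2)\le C\log n$. So the slope of $\log\psi$ on $[3h/4,h]$ is at most $C(\log n)/h$.

Given $X\in B(0,h)$, the density of $\langle X,e_1\rangle$ is proportional to $e^{-y^2/(2\lambda_1)}\psi(\sqrt{h^2-y^2})$. It is largest at $0$. On $[-\ell,\ell]$, its logarithm varies by at most $C+C\ell^2(\log n)/h^2\le C$. The density is therefore bounded by $C/\ell$. It follows that $|\langle X,e_1\rangle|\ge c\ell$ with conditional probability at least $1/2$.

Take standard normal errors and
$$\theta(x)=\tfrac12\,\mathrm{sign}\langle x,e_1\rangle\,\min(|\langle x,e_1\rangle|,\ell)^\beta .$$
Under the kernel-weighted law, $\theta(X)$ is symmetric, is bounded by $\sqrt\eta$, and has variance at least $c\eta$. The weighted law $H$ of the response is thus symmetric and satisfies (H2).

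A second order expansion at $q=\Phi^{-1}(3/4)=s(0)$ gives $H(q)\le3/4-c\eta$, so $\mathrm{MAD}(H)\ge q+c\eta$. By (F2) and (F4),
$$\mathbb E\min(\widehat s_h(0),2)\ge q+c\eta-Ck^{-1/2}.$$
For $M$ large, the right-hand side is at least $q+c\eta/2$. ∎

Brownian motion in $L^2[0,1]$ has $\alpha=2$. For $\beta=1$, $r=2$ and $\kappa=0$, the comparison is as follows.

| Quantity | Order |
|---|---|
| Bound (2), based on balls | $(\log n)^{-1}$ |
| Lower bound for the local MAD (Proposition 4.1) | $(\log n)^{-2}$ |
| Minimax risk (Theorem 3.2) | $(\log n)^{-3}$ |

For $\kappa=1$, the minimax rate for Brownian curves is $(\log n)^{-\gamma/2}+(\log n)^{-3\beta r/2}$. The lower bound for the first term uses $\theta=0$ under both hypotheses. Hence not knowing the regression function leaves the rate unchanged exactly when $\beta\ge\gamma/(3r)$.

### 4.2. Small ball exponents do not determine the rate

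Keep the eigenvalues of (H5). Let $\mu'$ be the law of $\sum_i\sqrt{\lambda_i}\,\sigma_ie_i$, where the $\sigma_i$ are independent random signs. It has the same covariance as the Gaussian law $\mu$.

It also has the same small ball exponent. Two points of its support that share their first $m$ signs are within $Ch_m$ of each other. Conversely, two points within $ch_m$ share at least three quarters of those signs. At every point $x$ of the support, therefore,
$$\mu'(B(x,Ch_m))\ge2^{-m},\qquad\mu'(B(x,ch_m))\le e^{-m/8},$$
as in Lemma 3.3.

**Proposition 4.2.** *Under (H1)–(H4) with $\kappa=0$, the minimax risk for $\mu'$ is at least $c(\log n)^{-\beta r\alpha/2}$. It thus exceeds the minimax risk for $\mu$ by a factor of at least $c(\log n)^{\beta r/2}$.*

**Proof:**

Let $m=\lceil3\log_2n\rceil$. On the support of $\mu'$, let $U$ take an independent uniform value for each pattern of the first $m$ signs. Distinct patterns are at distance at least $2\sqrt{\lambda_m}$, so $c\lambda_m^{\beta/2}U$ extends to an element of $\Theta$.

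With probability at least $1-1/n$, the $n$ observed patterns are distinct. Thus $\Theta$ imitates noise of size $c\lambda_m^{\beta/2}$ on $\mathcal F$. Lemma 3.1 a) gives the lower bound, and Theorem 3.2 gives the comparison. ∎

## 5. Conclusion

Under (H1)–(H4), the accuracy with which the scale can be estimated is governed by $\delta(N)$. This quantity measures how nearly constant Hölder functions are on sets of moderate mass and complexity. For Gaussian curves with polynomial eigenvalue decay, two lengths appear. Heteroscedasticity acts at the small ball radius, while the unknown regression function acts at a length smaller by a factor $\log n$. A local polynomial median fit followed by a MAD attains the resulting rate.

The results have limits. Theorem 3.1 assumes that $\mu$ is known, and its estimator is not meant for computation. Because it changes the sample size polynomially, it does not identify the exponent of a polynomial rate. The upper bounds use absolute regularity, which is more restrictive than the strong mixing of Mebsout et al. (2020), although every polynomial exponent is allowed. We do not know whether they hold under strong mixing alone.
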